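\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Restricted Isometry Thresholds for the Difference-of-Convex Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the best possible restricted isometry condition for the difference-of-convex Elastic Net (DCEN) of Yu and Huang, whose penalty is $\gamma(\|x\|_1-\alpha\|x\|_2)+(1-\gamma)\|x\|_2^2$. For $s$-sparse signals of norm at most $R$, the answer is governed by $\kappa=2R(1-\gamma)/\gamma-\alpha$. If $\kappa\ge0$ and $k\ge2s$, exact and stable recovery hold whenever $\delta_k^2<(k-s)/(k-s+(\sqrt s+\kappa)^2)$, and this constant cannot be increased for any fixed $s$, $k$ and $\kappa$. For $2\le k<2s$, the reciprocal of the threshold is found to within $4/k$. If $\kappa<0$ and $s\ge2$, the exact threshold is obtained for all orders above an explicit bound, and it exceeds that of Basis Pursuit. Exact thresholds are also given for individual signals. Finally, the guarantees are extended from global minimizers to all critical points, with no loss in the threshold when $\kappa\ge\alpha+\alpha^2/\sqrt s$.
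\end{abstract}

\section{Introduction}
Compressed sensing seeks to recover an $s$-sparse vector $\bar x\in\R^n$ from measurements $b=A\bar x+e$. Many guarantees are expressed through the restricted isometry property (RIP)~\cite{CT}. The constant $\delta_k=\delta_k(A)$ is the least $\delta\ge0$ such that $|\|Az\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ for all $k$-sparse $z$. For Basis Pursuit (BP), with $t=k/s$, Cai and Zhang~\cite{CZ} proved that $\delta_k<\sqrt{1-1/t}$ suffices for $t\ge4/3$, and Zhang and Li~\cite{ZL} proved that $\delta_k<t/(4-t)$ suffices for $t<4/3$. The examples in~\cite{DG,CZ} show that these bounds are sharp as $s\to\infty$. Recently, R.~Y.~Zhang~\cite{RZ} established the same thresholds for the LASSO.

One common modification of BP subtracts a multiple of the $\ell_2$ norm. RIP conditions for such measures were given in~\cite{YLHX} and improved in~\cite{GCN,GL}. These analyses bound the subtracted term by the triangle inequality, so that it counts against recovery. Tran and Webster~\cite{TW} showed that this loss is avoidable: the null space property of BP suffices for a large class of symmetric penalties that are concave on the positive orthant.

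Another modification adds a squared $\ell_2$ norm, as in the Elastic Net~\cite{ZH}. Recovery then depends on the size of the signal. Lai and Yin~\cite{LY} found the null space condition for this model, together with sufficient conditions on $\delta_{2s}$.

Yu and Huang~\cite{YH} combined the two modifications in the penalty
\[
r(x)=\gamma(\|x\|_1-\alpha\|x\|_2)+(1-\gamma)\|x\|_2^2 .
\]
They studied the constrained problem (CDCEN)
\begin{equation}\label{eq:con}
\min_x\ r(x)\quad\text{s.t.}\quad\|Ax-b\|_2\le\tau,
\end{equation}
where $\tau=0$ in the noiseless case, and the unconstrained problem (DCEN)
\begin{equation}\label{eq:unc}
\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda r(x),\qquad\lambda>0.
\end{equation}
We take $\gamma\in(0,1)$ and $\alpha\in[0,1)$ throughout. For $\alpha>0$ the penalty is neither convex nor concave on the positive orthant, so neither~\cite{LY} nor~\cite{TW} applies. For $R>0$, put
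\[
\Sigma_s(R)=\{x:\|x\|_0\le s,\ \|x\|_2\le R\},\qquad \mu=\frac{1-\gamma}{\gamma},\qquad\kappa=2\mu R-\alpha .
\]
Without its optional decay hypothesis (see Remark~\ref{rem:decay}), the main recovery result of Yu and Huang~\cite[Theorems 6 and 7]{YH} gives exact and stable recovery when
\begin{equation}\label{eq:YH}
\delta_{3s}+a\,\delta_{4s}<a-1,\qquad a=\Big(\frac{\sqrt{3s}-\alpha}{\sqrt s+\kappa+2\alpha}\Big)^2 .
\end{equation}

We ask for the best condition of each order. Let $\delta_k^\star$ be the infimum of $\delta_k(A)$ over all matrices, with any number $n\ge\max\{k,s\}$ of columns, for which some $\bar x\in\Sigma_s(R)$ is not the unique solution of \eqref{eq:con} with $b=A\bar x$ and $\tau=0$. Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove that
\[
\delta_k^\star=\sqrt{\frac{k-s}{k-s+L^2}},\qquad
L=\begin{cases}\sqrt s+\kappa,&\kappa\ge0,\ k\ge2s,\\[2pt]
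\sqrt{s-1+(1+\kappa)^2},&\kappa<0,\ s\ge2,\ k\ge k_0,\end{cases}
\]
where $k_0=s+\max\{s^2/(\sqrt s-1)^2,\ s/(1+\kappa)^2\}$. Recovery is stable below this threshold (Theorems~\ref{thm:rec} and~\ref{thm:sharp}).
\item[(ii)] For $\kappa\ge0$ and $2\le k<2s$, we determine $1/\delta_k^\star$ to within $4/k$ (Theorem~\ref{thm:low}).
\item[(iii)] We give exact thresholds for individual signals and, for $\kappa>0$, a necessary and sufficient null space condition.
\item[(iv)] We prove recovery bounds for every critical point of \eqref{eq:con} and \eqref{eq:unc} (Theorem~\ref{thm:crit}). They apply to the limit points of the DC algorithm (DCA) of~\cite{YH}.
\end{enumerate}

Section~\ref{sec:rec} proves the recovery guarantees, and Section~\ref{sec:sharp} constructs the matching matrices. Section~\ref{sec:crit} treats critical points. Section~\ref{sec:concl} concludes and records the cases left open.

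\section{Recovery Properties of CDCEN}\label{sec:rec}
This section first locates the recovery error in a cone and then bounds $A$ from below on that cone.

We write $f=r/\gamma=\|\cdot\|_1-\alpha\|\cdot\|_2+\mu\|\cdot\|_2^2$ and $t_+=\max\{t,0\}$. Given $h\in\R^n$, we always write $h=u+v$, where $u$ retains $s$ entries of largest magnitude. Let $u_*$ be the $s$th largest magnitude. Then
\begin{equation}\label{eq:basic}
\|v\|_\infty\le u_*\le\|u\|_1/s\le\|u\|_2/\sqrt s,\qquad\|v\|_2^2\le u_*\|v\|_1 .
\end{equation}
Define
\[
\Delta=\|v\|_1-\|u\|_1,\qquad\eta=\min\{u_*,\|u\|_2-\|v\|_2\},\qquad G(h)=\Delta-\kappa_+\|u\|_2,
\]
and let $\C(L)=\{h:\|v\|_1\le L\|u\|_2\}$. For a signal $\bar x$, put $\bar\kappa=2\mu\|\bar x\|_2-\alpha$. If $\bar x\ne0$ has support $\Lambda$, the directional derivative of $f$ is
\begin{equation}\label{eq:dir}
f'(\bar x;h)=\langle g(\bar x),h\rangle+\|h_{\Lambda^c}\|_1,\qquad g(\bar x)=\operatorname{sign}(\bar x)+\bar\kappa\frac{\bar x}{\|\bar x\|_2}.
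\end{equation}

\subsection{Descent directions of the penalty}
For $0\le\beta\le1$, the function $\|x\|_1-\beta\|x\|_2$ is symmetric and nondecreasing in each $|x_i|$. Hence, if $|\Lambda|=s$, its value at $h_\Lambda$ is at most its value at $u$, and its value at $h_{\Lambda^c}$ is at least its value at $v$. The next lemma is a quantitative form of the comparison between $\ell_1-\ell_2$ and $\ell_1$ found in~\cite{TW}.

\begin{lemma}\label{lem:psi}
Let $\psi=\|\cdot\|_1-\|\cdot\|_2$, $\|\bar x\|_0\le s$ and $x=\bar x+h$. Then:
\begin{enumerate}
\item[(a)] $\psi(x)-\psi(\bar x)\ge\Delta+\eta$;
\item[(b)] $\eta\ge-\Delta_+/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $\Lambda\supseteq\operatorname{supp}\bar x$ with $|\Lambda|=s$, and let $w=(|\bar x|-|h|)_+$ entrywise. Then $w$ is supported in $\Lambda$, $|x|\ge w+|h_{\Lambda^c}|$ and $|\bar x|\le w+|h_\Lambda|$. Put $t=\|w\|_2$, $c_0=\min_{i\in\Lambda}|h_i|$, $c_1=\|h_\Lambda\|_2$ and $c_2=\|h_{\Lambda^c}\|_2$. Since $\langle w,|h_\Lambda|\rangle\ge c_0t$, monotonicity gives
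\[
\psi(x)-\psi(\bar x)\ge\|h_{\Lambda^c}\|_1-\|h_\Lambda\|_1+\sqrt{t^2+2c_0t+c_1^2}-\sqrt{t^2+c_2^2}.
\]
The difference of the roots is at least $q=\min\{c_0,c_1-c_2\}$. For $q<0$ this follows from the triangle inequality. For $q\ge0$ it follows from
\[
\Big(q+\sqrt{t^2+c_2^2}\Big)^2\le t^2+2qt+(q+c_2)^2\le t^2+2c_0t+c_1^2 .
\]
Thus
\[
\psi(x)-\psi(\bar x)\ge\min\{\|h_{\Lambda^c}\|_1-(\|h_\Lambda\|_1-c_0),\ \psi(h_{\Lambda^c})-\psi(h_\Lambda)\}.
\]
The first term is at least $\Delta+u_*$, because $\|h_\Lambda\|_1-c_0$ is a sum of $s-1$ magnitudes of $h$. The second is at least $\psi(v)-\psi(u)=\Delta+\|u\|_2-\|v\|_2$.

(b) With $\theta=\|u\|_1/s$, \eqref{eq:basic} gives $\|v\|_2\le\sqrt{\theta(s\theta+\Delta)}\le\sqrt s\,\theta+\Delta_+/2\le\|u\|_2+\Delta_+/2$.
\end{proof}

\begin{lemma}\label{lem:desc}
Let $\bar x\in\Sigma_s(R)$, $x=\bar x+h$ and $t=\|x\|_2-\|\bar x\|_2$.
\begin{enumerate}
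\item[(a)] If $G(h)\ge0$, then $f(x)-f(\bar x)\ge G(h)/2+\mu t^2$.
\item[(b)] If $\kappa<0$ and $\Delta\le0$, then $f(x)-f(\bar x)\ge\Delta+|\kappa|\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The triangle inequality on the support of $\bar x$ gives
\begin{equation}\label{eq:tri}
\|x\|_1-\|\bar x\|_1\ge\Delta,\qquad t\ge-\|u\|_2 .
\end{equation}
Together with Lemma~\ref{lem:psi}(a), this yields
\[
f(x)-f(\bar x)-\mu t^2=\|x\|_1-\|\bar x\|_1+\bar\kappa t\ge\Delta+(\eta+t)_++\bar\kappa t .
\]
Note that $-1<\bar\kappa\le\kappa$. If $\bar\kappa\ge0$, the right side is at least $G(h)$. If $\bar\kappa<0$, then $(\eta+t)_+\ge|\bar\kappa|(\eta+t)$, so it is at least $\Delta+|\bar\kappa|\eta$. By Lemma~\ref{lem:psi}(b), this last quantity is at least $\Delta/2\ge G(h)/2$ in case (a). In case (b) we have $\eta\ge0$ and $|\bar\kappa|\ge|\kappa|$.
\end{proof}

This gives a nonconvex counterpart of~\cite[Theorem 1]{LY}.

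\begin{proposition}
Let $\kappa>0$. Noiseless CDCEN uniquely recovers every $\bar x\in\Sigma_s(R)$ if and only if $\|v\|_1\ge\|u\|_1+\kappa\|u\|_2$ for all $h\in\ker A$.
\end{proposition}
\begin{proof}
Assume the condition and let $0\ne h\in\ker A$. If $t\neq0$, Lemma~\ref{lem:desc}(a) gives $f(\bar x+h)>f(\bar x)$. If $t=0$, then $f(\bar x+h)-f(\bar x)\ge\Delta\ge\kappa\|u\|_2>0$. Conversely, if $G(h)<0$ for some $h\in\ker A$, take $\bar x=-Ru/\|u\|_2$. Then $f'(\bar x;h)=G(h)<0$ by \eqref{eq:dir}.
\end{proof}

\subsection{Restricted isometry on the error cone}
We use the following decomposition, which also appears in~\cite{XX}.

\begin{lemma}[{\cite[Lemma 1.1]{CZ}}]\label{lem:poly}
Let $j$ be a positive integer and $\theta>0$. If $\|z\|_\infty\le\theta$ and $\|z\|_1\le j\theta$, then $z=\mathbb Ew$ for a finitely valued random vector $w$ with $\operatorname{supp}w\subseteq\operatorname{supp}z$, $\|w\|_0\le j$ and $\|w\|_\infty\le\theta$.
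\end{lemma}

For an integer $k\ge2$ and $L>0$, put
\[
d=k-s,\qquad l=2s-k,\qquad M=\sqrt s\,L .
\]
When $k<2s$, let $M_1=2sd_+/l$. Let $M_2=l(k^2-1)/2$ for odd $k$ and $M_2=\infty$ for even $k$. Since $4sd=k^2-l^2$, we have $M_1\le M_2$. Define $\vartheta_k(L)=1/\nu_k(L)$, where
\begin{equation}\label{eq:nu}
\nu_k(L)=\begin{cases}
\sqrt{1+L^2/d},&k\ge2s\ \text{ or }\ M\le M_1,\\[2pt]
(l+2M)/k,&k<2s,\ M_1<M\le M_2,\\[2pt]
\sqrt{l^2+4M^2/(k^2-1)},&k<2s,\ M>M_2 .
\end{cases}
\end{equation}
We call these the first, second and third branches. The function $\nu_k$ is continuous and increasing.

\begin{lemma}\label{lem:cone}
Let $\delta_k<\vartheta_k(L)$. Then
\[
\|h\|_2\le\frac{\sqrt2\,\|Ah\|_2}{\vartheta_k(L)-\delta_k}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the first branch applies and $\|v\|_1-(\|v\|_2-\|v\|_1/\sqrt d)_+\le L\|u\|_2$;
\item[(b)] $L\ge\sqrt s$ and $h\in\C(L)$.
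\end{enumerate}
\end{lemma}
\begin{proof}
Assume $h\neq0$ and put $\nu=\nu_k(L)$. Write $A^\top A=I+\delta_kE$, where $E$ is symmetric and its $k\times k$ principal submatrices have spectral norm at most $1$. It suffices to find a restriction $z$ of $h$ to an index set such that
\begin{equation}\label{eq:goal}
|\langle z,Eh\rangle|\le\nu\|z\|_2^2,\qquad|\langle z,Ez\rangle|\le\nu\|z\|_2^2,\qquad\|h\|_2\le\nu\|z\|_2 .
\end{equation}
Indeed, the first two bounds give $(1-\nu\delta_k)\|z\|_2^2\le\langle Az,Ah\rangle\le\sqrt2\|z\|_2\|Ah\|_2$, and the third then gives the claim.

(a) If $\|v\|_0\le d$, take $z=h$. Otherwise there is, by continuity, a $\theta>0$ with $\sum_i\min\{|v_i|,\theta\}=d\theta$. Clearly $d\theta\le\|v\|_1$. Splitting $|v|$ into $\min\{|v|,\theta\}$ and $(|v|-\theta)_+$ gives
\[
\|v\|_2\le\sqrt d\,\theta+(\|v\|_1-d\theta)\le\|v\|_1/\sqrt d+(\|v\|_1-d\theta).
\]
The hypothesis therefore implies $d\theta\le L\|u\|_2$.

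Let $J=\{i:|v_i|\ge\theta\}$ and $z=u+v_J$. Since $\|v\|_0>d$, we have $|J|<d$. Also $\|h-z\|_1=(d-|J|)\theta$. By Lemma~\ref{lem:poly}, $h-z=\mathbb Ew$, where $z+w$ is $k$-sparse, $w\perp z$ and $\|w\|_2^2\le d\theta^2\le L^2\|z\|_2^2/d$. Hence $\|z+w\|_2\le\nu\|z\|_2$ and $|\langle z,E(z+w)\rangle|\le\nu\|z\|_2^2$. Taking expectations proves the first and third bounds in \eqref{eq:goal}. The second holds because $z$ is $k$-sparse.

(b) By (a), only the second and third branches remain. Thus $2\le k<2s$ and $M>M_1$. Normalize $\|u\|_2=1$, let $S$ be the set of $s$ indices defining $u$, and put
\[
D=\sum_{i\in S}E_{ii}u_i^2,\qquad a_j=D+\frac{j-1}{s-1}\big(\langle u,Eu\rangle-D\big),\qquad y=\frac{|\langle u,Ev\rangle|}{M}.
\]
The sequence $a_j$ is affine in $j$, and $a_s=\langle u,Eu\rangle$. We claim that
\begin{equation}\label{eq:claim}
|a_s|+My\le\nu .
\end{equation}

For a uniformly random $j$-subset $T$ of $S$, we have $\mathbb Eu_T=(j/s)u$, $\mathbb E\|u_T\|_2^2=j/s$ and $\mathbb E\langle u_T,Eu_T\rangle=(j/s)a_j$. Suppose $1\le j\le s$ and $1\le k-j\le s$. Then $\|v\|_\infty\le1/\sqrt s\le L/(k-j)$. By Lemma~\ref{lem:poly}, $v=\mathbb Ew$ for a $(k-j)$-sparse $w$, independent of $T$, with $\|w\|_2^2\le L^2/(k-j)$. For all real $c_1,c_2$,
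\[
|\langle u_T,E(c_1u_T+c_2w)\rangle|\le\|u_T\|_2\big(c_1^2\|u_T\|_2^2+c_2^2L^2/(k-j)\big)^{1/2}.
\]
Taking expectations and using the Cauchy--Schwarz inequality, we obtain
\[
|c_1a_j+c_2\langle u,Ev\rangle|\le\Big(c_1^2+\frac{c_2^2M^2}{j(k-j)}\Big)^{1/2}.
\]
As $c_1,c_2$ are arbitrary,
\begin{equation}\label{eq:ell}
a_j^2+j(k-j)y^2\le1 .
\end{equation}

We next show that
\begin{equation}\label{eq:M1}
|a_s|+M_1y\le(l+2M_1)/k .
\end{equation}
If $k>s$, then \eqref{eq:ell} with $j=s$ and the identity $l^2+4sd=k^2$ give $l|a_s|+2sdy\le k$, which is \eqref{eq:M1}. If $k\le s$, averaging over $k$-subsets gives $|a_k|\le1$. For a uniformly random pair $i\ne i'$ in $S$, the vector $z'=u_{\{i\}}-u_{\{i'\}}$ satisfies $\mathbb E\langle z',Ez'\rangle=2a_0/s$ and $\mathbb E\|z'\|_2^2=2/s$, so $|a_0|\le1$. Since $a_s=(s/k)a_k-(s/k-1)a_0$, we get $|a_s|\le l/k$. This is \eqref{eq:M1} with $M_1=0$.

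If $k$ is even, \eqref{eq:ell} with $j=k/2$ gives $y\le2/k$. Adding $(M-M_1)y\le2(M-M_1)/k$ to \eqref{eq:M1} proves \eqref{eq:claim}.

If $k$ is odd, put $j_\pm=(k\pm1)/2$. Then $a_s=(s-j_-)a_{j_+}-(s-j_+)a_{j_-}$, so $|a_s|\le l\max|a_{j_\pm}|$. By \eqref{eq:ell}, $a_s^2/l^2+(k^2-1)y^2/4\le1$. Therefore
\[
|a_s|+ty\le\sqrt{l^2+4t^2/(k^2-1)}\qquad(t\ge0).
\]
Taking $t=M$ proves \eqref{eq:claim} on the third branch. Taking $t=M_2$ gives $|a_s|+M_2y\le lk=(l+2M_2)/k$. A convex combination of this bound and \eqref{eq:M1} proves \eqref{eq:claim} on the second branch.

Now take $z=u$. The first two bounds in \eqref{eq:goal} follow from \eqref{eq:claim}. Since $Ml\ge2sd$, \eqref{eq:basic} gives $\|h\|_2^2\le1+M/s\le(l+2M)/k\le\nu\le\nu^2$. On the third branch, $(l+2M)/k\le\nu$ is the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
On $\C(L)$, the first branch is the bound furnished by the method of Cai and Zhang~\cite{CZ}; see also~\cite[Proposition 14]{RZ}. Averaging over subsets of the largest entries is an idea used in~\cite{ZL}. For $L=\varrho\sqrt s$ and $t=k/s<4/3$, the head--tail constant of~\cite{RZ} leads to the condition $\delta_k<t/(3+\varrho^2-t)$. The second branch reads $\delta_k<t/(2+2\varrho-t)$, which is strictly less restrictive for $\varrho>1$.
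\end{remark}

\subsection{Exact and stable recovery}

\begin{theorem}\label{thm:rec}
Let $k\ge2$, $\bar x\in\Sigma_s(R)$ and $b=A\bar x+e$ with $\|e\|_2\le\tau$. Choose $L$ in any of the following ways:
\begin{enumerate}
\item[(a)] $L=\sqrt s+\kappa_+$;
\item[(b)] $L=\sqrt{s-1+(1+\kappa)^2}$, provided $\kappa<0$, $s\ge2$ and $d\ge s^2/(\sqrt s-1)^2$;
\item[(c)] $L=\|g(\bar x)\|_2=(s+2\bar\kappa\|\bar x\|_1/\|\bar x\|_2+\bar\kappa^2)^{1/2}$, provided $\|\bar x\|_0=s$ and $\bar\kappa\ge0$.
\end{enumerate}
If $\delta_k<\vartheta_k(L)$, then every feasible point $x$ of \eqref{eq:con} with $r(x)\le r(\bar x)$ satisfies
\[
\|x-\bar x\|_2\le\frac{2\sqrt2\,\tau}{\vartheta_k(L)-\delta_k}.
\]
In particular, $\bar x$ is the unique solution when $\tau=0$.
\end{theorem}
\begin{proof}
Let $h=x-\bar x$. Since $\|Ah\|_2\le2\tau$, it suffices to verify a hypothesis of Lemma~\ref{lem:cone}.

(a) Lemma~\ref{lem:desc}(a) forces $G(h)\le0$, so $h\in\C(L)$.

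(b) Here $d>s$, so the first branch applies. As in (a), $\Delta\le0$. Lemma~\ref{lem:desc}(b) then gives $\Delta+|\kappa|\eta\le0$. Since $\eta=u_*-(\|v\|_2-\|u\|_2+u_*)_+$ and $|\kappa|<1$,
\[
\|v\|_1-\big(\|v\|_2-(\|u\|_2-u_*)\big)_+\le\|u\|_1+\kappa u_*\le L\|u\|_2 .
\]
The last step is the Cauchy--Schwarz inequality with the vector $(1,\dots,1,1+\kappa)$. Moreover,
\[
\|u\|_2-u_*\ge(1-1/\sqrt s)\|u\|_2\ge\sqrt{s/d}\,\|u\|_2\ge\|v\|_1/\sqrt d .
\]
Thus Lemma~\ref{lem:cone}(a) applies.

(c) The function $\|\cdot\|_1+\bar\kappa\|\cdot\|_2$ is convex, and its directional derivative at $\bar x$ is \eqref{eq:dir}. Hence
\[
0\ge f(x)-f(\bar x)\ge\|x\|_1-\|\bar x\|_1+\bar\kappa(\|x\|_2-\|\bar x\|_2)\ge f'(\bar x;h)\ge\|v\|_1-L\|u\|_2 .
\]
So $h\in\C(L)$, and $L\ge\sqrt s$.
\end{proof}

The condition in (a) also covers signals that are not sparse.

\begin{theorem}
Let $L=\sqrt s+\kappa_+$ and $\delta_k<\vartheta_k(L)$, and fix $L'>L$ with $\delta_k<\vartheta_k(L')$. Let $\|\bar x\|_2\le R$ and $\|A\bar x-b\|_2\le\tau$, and let $\sigma_s$ be the $\ell_1$ error of a best $s$-term approximation $\bar x'$ of $\bar x$. Then every solution $x$ of \eqref{eq:con} satisfies
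\[
\|x-\bar x\|_2\le\max\Big\{\frac{2\sqrt2\,\tau}{\vartheta_k(L')-\delta_k},\ \frac{3\sqrt2(1+\kappa_+)}{1-L/L'}\,\frac{\sigma_s}{\sqrt s}\Big\}.
\]
\end{theorem}
\begin{proof}
We have $f(x)\le f(\bar x)\le f(\bar x')+(1+\kappa_+)\sigma_s$. By Lemma~\ref{lem:desc}(a), $G(x-\bar x')\le2(1+\kappa_+)\sigma_s$. The function
\[
G(h)=\min_{|\Lambda|=s}\big(\|h_{\Lambda^c}\|_1-\|h_\Lambda\|_1-\kappa_+\|h_\Lambda\|_2\big)
\]
is $(1+\kappa_+)$-Lipschitz in $\ell_1$, so $h=x-\bar x$ satisfies $G(h)\le3(1+\kappa_+)\sigma_s$. If $h\in\C(L')$, apply Lemma~\ref{lem:cone}(b). Otherwise $G(h)\ge(1-L/L')\|v\|_1$, and \eqref{eq:basic} gives $\|h\|_2^2\le2\|v\|_1^2/s$.
\end{proof}

\begin{remark}
Condition \eqref{eq:YH} implies that of Theorem~\ref{thm:rec}(a) with $k=4s$. Indeed, $a\le3s/L^2$, so \eqref{eq:YH} gives $\delta_{4s}<1-1/a<\sqrt{a/(1+a)}\le\vartheta_{4s}(L)$. For $s=16$, $\alpha=1/2$, $\gamma=4/5$ and $R=3$, condition \eqref{eq:YH} requires $\delta_{4s}<0.129$, whereas $\delta_{4s}<\sqrt{48/73}=0.810\ldots$ suffices. Also, no matrix satisfies \eqref{eq:YH} once $\kappa\ge(\sqrt3-1)\sqrt s-3\alpha$, while $\vartheta_k(L)$ is always positive.

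For $\alpha=0$, Lai and Yin~\cite[Theorem 2 and Remark 2]{LY} require $\delta_{2s}\le0.4404$ when $2\mu\|\bar x\|_\infty\le1/10$, and $\delta_{2s}\le0.1273$ when $2\mu\|\bar x\|_\infty\le1$. Theorem~\ref{thm:rec} gives $\delta_{2s}<1/\sqrt{2.21}=0.672\ldots$ and $\delta_{2s}<1/\sqrt5=0.447\ldots$, respectively. Both are optimal, because the counterexamples for Theorem~\ref{thm:sharp}(a) use signals with equal nonzero entries.
\end{remark}

\section{Sharpness of the Recovery Conditions}\label{sec:sharp}
This section constructs matrices for which the true signal is not even a local minimizer.

Let $\Lambda=\{1,\dots,s\}$ and $g\in\R^s$. We call $A$ \emph{obstructing for $g$} if some $h\in\ker A$ satisfies $h_{\Lambda^c}\ne0$ and $\langle g,h_\Lambda\rangle+\|h_{\Lambda^c}\|_1\le0$. Multiplying the columns outside $\Lambda$ by $1+\epsilon$, and dividing $h_{\Lambda^c}$ by $1+\epsilon$, makes this inequality strict. The change in $\delta_k$ tends to zero with $\epsilon$. By \eqref{eq:dir}, recovery then fails for every signal with support $\Lambda$ whose vector $g(\bar x)_\Lambda$ is sufficiently close to $g$. Consequently,
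\begin{equation}\label{eq:obs}
\delta_k^\star\le\delta_k(A)
\end{equation}
whenever $A$ is obstructing for a limit of such vectors $g(\bar x)_\Lambda$ with $\bar x\in\Sigma_s(R)$.

\subsection{Exact thresholds}
The examples in~\cite{DG,CZ} are scaled projections along one vector. The optimal length of that vector is in general not an integer, and rounding it causes a loss. We keep its constant tail and remove the loss by changing the remaining eigenvalues.

\begin{lemma}\label{lem:matrix}
Let $g\in\R^s$, $g_{\min}=\min_i|g_i|>0$, $L=\|g\|_2$ and $d=k-s\ge1$. Put $\nu=\sqrt{1+L^2/d}$ and $\rho=d\nu/\lceil d\nu\rceil$. If
\begin{equation}\label{eq:K}
g_{\min}^2\ge\nu^2+1-2\rho\nu,
\end{equation}
then some matrix with $\delta_k\le1/\nu$ is obstructing for $g$. Condition \eqref{eq:K} holds whenever $1\le L^2\le d\,g_{\min}^2$.
\end{lemma}
\begin{proof}
Set $\delta=1/\nu$, $q=-g/L$, $N=d+\lceil d\nu\rceil$ and $\beta=d\,g_{\min}^2/L^2$. Define
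\[
c_\pm=(1\pm\rho)\frac{1\mp\delta}{1\pm\delta},\qquad\rho'=\frac{c_+-c_-}{c_++c_-}\in[-1,1].
\]
By \eqref{eq:K}, $c_++c_-=2(\nu^2+1-2\rho\nu)/(\nu^2-1)\le2\beta$. Hence
\begin{equation}\label{eq:rho}
\beta(1\pm\rho')\ge c_\pm .
\end{equation}
With $\one\in\R^N$ the all-ones vector, let
\[
E=\begin{pmatrix}\rho'I_s-(\rho'+\delta)qq^\top&-\frac{\delta L}{d}\,q\one^\top\\[3pt]
-\frac{\delta L}{d}\,\one q^\top&\rho I_N+\frac{\delta-\rho}{d}\,\one\one^\top\end{pmatrix},\qquad
h=\begin{pmatrix}q\\[3pt]\frac LN\one\end{pmatrix}.
\]

The first block of $Eh$ is $-\delta(1+L^2/d)q=-\nu q$. Each entry of the second block is $\rho L(1/N-1/d)=-\nu L/N$. Thus $Eh=-\nu h$. The plane spanned by $(q,0)$ and $(0,\one)$ is invariant under $E$. The Rayleigh quotient at $(q,0)$ is $-\delta>-\nu$, so the other eigenvalue on this plane exceeds $-\nu$. The eigenvalues on its orthogonal complement belong to $\{\rho,\rho'\}$. Hence $I+\delta E\succeq0$, and $A=(I+\delta E)^{1/2}$ annihilates $h$. Since $\langle g,q\rangle+L=0$, the matrix $A$ is obstructing for $g$.

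It remains to show that every $k\times k$ principal submatrix of $E$ has norm at most $1$. Such a submatrix omits $i$ of the first $s$ indices and contains $d+i$ of the last $N$. Let $\omega\in[0,1]$ be the sum of the omitted $q_j^2$, and put $\chi=i/d$. Then $\omega\ge\beta\chi$. Use the normalized restrictions of $(q,0)$ and $(0,\one)$ as basis vectors, omitting the first if $i=s$. Apart from $\rho$ and $\rho'$, every eigenvalue of the submatrix is then an eigenvalue of
\[
Q=\begin{pmatrix}\rho'\omega-\delta(1-\omega)&-\sqrt{(1-\delta^2)(1-\omega)(1+\chi)}\\[2pt]
-\sqrt{(1-\delta^2)(1-\omega)(1+\chi)}&\delta(1+\chi)-\rho\chi\end{pmatrix}.
\]
Fix a sign, and write $P=1\pm\delta$, $P'=1\mp\delta$, $U=1\pm\rho$ and $U'=1\pm\rho'$. The diagonal entries of $I\pm Q$ are $P'(1-\omega)+U'\omega$ and $P(1+\chi)-U\chi$, and
\[
\det(I\pm Q)=(U'P\omega-UP'\chi)+\omega\chi\,(U'P+UP'-UU').
\]
The first bracket is nonnegative by \eqref{eq:rho} and $\omega\ge\beta\chi$. The second is nonnegative because $P+P'=2$ and $U,U'\in[0,2]$. If the first diagonal entry is positive, it follows that $I\pm Q\succeq0$. Otherwise $\omega=1$ and $U'=0$. Then $U=0$ by \eqref{eq:rho}, and again $I\pm Q\succeq0$. Thus $\|Q\|\le1$ and $\delta_k(A)\le\delta$.

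Finally, if $L\ge1$, then $d\nu\le d+L^2/2\le d+\lfloor L^2\rfloor$. So $\lceil d\nu\rceil\le d\nu^2$ and $\rho\nu\ge1$. The right side of \eqref{eq:K} is therefore at most $\nu^2-1=L^2/d$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $s\ge1$, $k\ge2s$ and $d=k-s$.
\begin{enumerate}
\item[(a)] If $\kappa\ge0$, then $\delta_k^\star=\sqrt{d/(d+(\sqrt s+\kappa)^2)}$.
\item[(b)] If $\kappa<0$, then $1-s/k\le(\delta_k^\star)^2\le1-(s-1)/k$. If also $s\ge2$ and $d\ge\max\{s^2/(\sqrt s-1)^2,\ s/(1+\kappa)^2\}$, then
\[
\delta_k^\star=\sqrt{\frac{d}{k-1+(1+\kappa)^2}} .
\]
\item[(c)] Let $\|\bar x\|_0=s$, $\bar\kappa\ge0$ and $L=\|g(\bar x)\|_2\le\sqrt d$. The infimum of $\delta_k(A)$ over all matrices for which noiseless CDCEN fails to recover $\bar x$, padded with zeros if necessary, equals $\sqrt{d/(d+L^2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds follow from Theorem~\ref{thm:rec}. We prove the upper bounds.

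(a) Let the first $s$ entries of $\bar x$ equal $R/\sqrt s$ and the others vanish. Then $g=g(\bar x)_\Lambda$ has equal entries and norm $L=\sqrt s+\kappa$. Since $d\ge s$, we have $1\le L^2\le d\,g_{\min}^2$. Apply Lemma~\ref{lem:matrix} and \eqref{eq:obs}.

(b) For $s=1$, the zero matrix gives $\delta_k^\star\le1$. Let $s\ge2$. For signals of norm $R$ proportional to $(1,t,\dots,t)$ on $\Lambda$, the vector $g(\bar x)_\Lambda$ tends to $g=(1+\kappa,1,\dots,1)$ as $t\downarrow0$. Apply Lemma~\ref{lem:matrix} to the all-ones vector of length $s-1$, with $d+1$ in place of $d$. This gives a matrix $A'$ with $\delta_k(A')^2\le1-(s-1)/k$. The block diagonal matrix $\operatorname{diag}(1,A')$ obeys the same bound and is obstructing for $g$, so \eqref{eq:obs} proves the first assertion. Under the additional hypothesis, $1\le\|g\|_2^2\le s\le d\,g_{\min}^2$. Lemma~\ref{lem:matrix} then applies to $g$ itself and proves the second.

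(c) Permute coordinates so that $\bar x$ has support $\Lambda$. All entries of $g(\bar x)_\Lambda$ have magnitude at least $1$. Apply Lemma~\ref{lem:matrix} and the column scaling that precedes \eqref{eq:obs}.
\end{proof}

\begin{remark}\label{rem:decay}
For $k\ge2s$, the threshold is at least the BP value $\sqrt{1-s/k}$ if and only if $\kappa\le0$, that is, $\gamma\ge2R/(2R+\alpha)$.

Theorem 6 of~\cite{YH} also contains a decay exponent $p\ge0$, and \eqref{eq:YH} is its case $p=0$. Its constant $a$ tends to infinity with $p$. The proof there applies the decay hypothesis to blocks of the unknown error. As a hypothesis on the signal alone, it holds trivially whenever the signal has a zero entry, so by Theorem~\ref{thm:sharp} it cannot raise the threshold. Part (c) identifies the actual effect of decay, which enters through $\|\bar x\|_1/\|\bar x\|_2$.
\end{remark}

\subsection{Orders below $2s$}

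\begin{theorem}\label{thm:low}
Let $\kappa\ge0$, $2\le k<2s$, $L=\sqrt s+\kappa$ and $\nu=\nu_k(L)$. Then
\[
\nu-4/k\le1/\delta_k^\star\le\nu .
\]
If the second branch applies and $\kappa\sqrt s$ is an integer, then $\delta_k^\star=k/(4s+2\kappa\sqrt s-k)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rec}(a) gives $1/\delta_k^\star\le\nu$. For the converse, we use \eqref{eq:obs} with the signal from Theorem~\ref{thm:sharp}(a). All entries of its vector $g$ equal $\varrho=M/s\ge1$.

\textbf{Case 1: the first branch.} Here $\varrho(s-d)\le2d$, so $s\le3d$ and $k\le4d$. Let $\nu'=\lfloor d\nu\rfloor/d\ge\nu-4/k$. If $\nu'=1$, the zero matrix suffices. Otherwise define $\varrho'\in(0,\varrho]$ by $\nu'^2=1+s\varrho'^2/d$. The inequality $\varrho'(s-d)\le2d$ gives $\nu'\le1+\varrho'$. Since $d\nu'$ is an integer, \eqref{eq:K} holds for the vector with all entries $\varrho'$. The resulting matrix has $\delta_k\le1/\nu'$, and it is also obstructing for $g$.

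\textbf{Case 2: the other branches.} On the second branch, let $\sigma=y=2/k$. On the third, let $\sigma=2l/\nu$ and $y=4M/((k^2-1)\nu)$. In both cases,
\[
0<\sigma\le y\le3/k,\qquad\sigma^2+(k^2-1)y^2=4,\qquad\nu=\sigma l/2+yM .
\]
Let $F(t)=t(\sigma s+yt)/(ys+\sigma t)$. The ratio $F(t)/t$ is nondecreasing and equals $1$ at $t=s$. Put $N=\lfloor F(M)\rfloor\ge s$, and choose $M'\in[s,M]$ with $F(M')=N$. Then $M-M'\le F(M)-F(M')<1$. With blocks of sizes $s$ and $N$, define
\[
E=\frac{\sigma k}2I-\begin{pmatrix}\sigma\one\one^\top&y\one\one^\top\\ y\one\one^\top&\sigma\one\one^\top\end{pmatrix},\qquad
h=-\begin{pmatrix}\one\\ \frac{M'}N\one\end{pmatrix},\qquad\nu'=\frac{\sigma l}2+yM' .
\]
The equation $F(M')=N$ gives $Eh=-\nu'h$. Since $-h$ is positive, the Perron--Frobenius theorem, applied to the subtracted matrix, shows that $-\nu'$ is the least eigenvalue of $E$. Thus $A=(I+E/\nu')^{1/2}$ is well defined. It is obstructing for $g$ because $M'\le M$.

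A $k\times k$ principal submatrix of $E$ with $j$ indices in the first block has its eigenvalues among
\[
\sigma k/2\quad\text{and}\quad\pm\sqrt{y^2k^2/4-(y^2-\sigma^2)(j-k/2)^2}.
\]
These lie in $[-1,1]$: on the second branch $\sigma=y=2/k$, and on the third $\sigma\le2/k$ and $|j-k/2|\ge1/2$. Hence $1/\delta_k^\star\ge\nu'\ge\nu-3/k$. On the second branch $F(t)=t$, so $\nu'=\nu$ when $M=s+\kappa\sqrt s$ is an integer.
\end{proof}

\section{Consistency Theory for Critical Points}\label{sec:crit}
This section removes the assumption that the nonconvex problems are solved globally. Guarantees of this kind for separable penalties were developed by Loh and Wainwright~\cite{LW}. Our calibration of $\lambda$ parallels that of~\cite{RZ} for the LASSO.

\begin{definition}
Let $\mathcal D(x)=\partial\|x\|_1-\alpha\,\partial\|x\|_2+2\mu x$, where $\partial$ is the convex subdifferential. A feasible point $x$ of \eqref{eq:con} is critical if some $\xi\in\mathcal D(x)$ satisfies $\langle\xi,z-x\rangle\ge0$ for all feasible $z$. A point $x$ is critical for \eqref{eq:unc} if $A^\top(Ax-b)+\lambda\gamma\xi=0$ for some $\xi\in\mathcal D(x)$.
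\end{definition}

Local minimizers are critical, and so are the limit points of DCA~\cite[Section V]{YH}.

\begin{theorem}\label{thm:crit}
Let $k\ge2$, $\bar x\in\Sigma_s(R)$, $b=A\bar x+e$ and $L=\sqrt s+\max\{\kappa,\ \alpha+\alpha^2/\sqrt s\}$. Suppose $\delta_k<\vartheta_k(L)$.
\begin{enumerate}
\item[(i)] If $\|e\|_2\le\tau$, every critical point $x$ of \eqref{eq:con} satisfies $\|x-\bar x\|_2\le2\sqrt2\,\tau/(\vartheta_k(L)-\delta_k)$.
\item[(ii)] Fix $L'>L$ with $\delta_k<\vartheta_k(L')$, and put $c=\frac{\sqrt s}2(1/L-1/L')$. If $\|A^\top e\|_\infty\le c\lambda\gamma$, every critical point $x$ of \eqref{eq:unc} satisfies
\[
\|x-\bar x\|_2\le\frac{2L'\lambda\gamma}{(\vartheta_k(L')-\delta_k)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=x-\bar x$ and $\xi\in\mathcal D(x)$. We first show that
\begin{equation}\label{eq:xi}
\langle\xi,h\rangle\ge\min\{\|v\|_1-L\|u\|_2,\ \|v\|_1-\alpha\|v\|_2-\sqrt s\|u\|_2\}.
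\end{equation}
If $x=0$, then $v=0$ and $\langle\xi,h\rangle\ge-(\sqrt s+\alpha)\|u\|_2$, which suffices. Otherwise $\xi\in\partial\|x\|_1+\beta x/\|x\|_2$, where $\beta=2\mu\|x\|_2-\alpha$.

If $\beta\ge0$, convexity and \eqref{eq:tri} give $\langle\xi,h\rangle\ge\Delta+\beta t$, where $t=\|x\|_2-\|\bar x\|_2\ge-\|u\|_2$. Since $t<0$ forces $\beta\le\kappa$, we get $\langle\xi,h\rangle\ge G(h)\ge\|v\|_1-L\|u\|_2$.

If $\beta<0$, then $\|\xi\|_\infty\le1$. Choose $\Lambda\supseteq\operatorname{supp}\bar x$ with $|\Lambda|=s$. Since $h_{\Lambda^c}=x_{\Lambda^c}$,
\[
\langle\xi,h\rangle\ge\|h_{\Lambda^c}\|_1-\alpha\|h_{\Lambda^c}\|_2-\|h_\Lambda\|_1\ge\|v\|_1-\alpha\|v\|_2-\|u\|_1 .
\]
This proves \eqref{eq:xi}.

The number $M=\sqrt sL$ is at least $s+\alpha\sqrt s+\alpha^2$, which implies $M-\alpha\sqrt M\ge s$. If $h\notin\C(L)$, then $\|v\|_2\le\|v\|_1/\sqrt M$ by \eqref{eq:basic}, so $\|v\|_1-\alpha\|v\|_2\ge(s/M)\|v\|_1$. Hence \eqref{eq:xi} gives
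\begin{equation}\label{eq:out}
\langle\xi,h\rangle\ge\frac{\sqrt s}L\big(\|v\|_1-L\|u\|_2\big)>0\qquad\text{if }h\notin\C(L).
\end{equation}

(i) Since $\bar x$ is feasible, criticality gives $\langle\xi,h\rangle\le0$. By \eqref{eq:out}, $h\in\C(L)$, and Lemma~\ref{lem:cone}(b) applies.

(ii) Criticality gives
\[
\|Ah\|_2^2+\lambda\gamma\langle\xi,h\rangle=\langle A^\top e,h\rangle\le c\lambda\gamma\|h\|_1 .
\]
If $h\notin\C(L')$, then \eqref{eq:out} yields $\langle\xi,h\rangle>2c\|v\|_1\ge c\|h\|_1$, a contradiction. So $h\in\C(L')$ and $\|h\|_1\le2L'\|u\|_2$. By \eqref{eq:xi}, $\langle\xi,h\rangle\ge-L\|u\|_2$. Since $2cL'\le L'-L$, we obtain $\|Ah\|_2^2\le\lambda\gamma L'\|h\|_2$. Lemma~\ref{lem:cone}(b), applied with $L'$, completes the proof.
\end{proof}

\begin{remark}
If $\kappa\ge\alpha+\alpha^2/\sqrt s$ and $k\ge2s$, the hypothesis of Theorem~\ref{thm:crit} is exactly $\delta_k<\delta_k^\star$. In this range, noiseless CDCEN has the same threshold for recovery by a global minimizer and for the absence of spurious critical points.
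\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined the exact RIP threshold of CDCEN for $\kappa\ge0$ at every order $k\ge2s$, and for $\kappa<0$ and $s\ge2$ at every order $k\ge k_0$. In these ranges the parameters $\alpha$, $\gamma$ and $R$ act only through $\kappa$, so the subtracted $\ell_2$ norm offsets the cost of the quadratic term. Recovery is stable up to the threshold, and a condition of the same form controls all critical points.

Some exact values remain open. For $\kappa\ge0$ and $k<2s$, Theorem~\ref{thm:low} leaves in general a gap of at most $4/k$ in $1/\delta_k^\star$. In the remaining cases with $\kappa<0$, we have only the sufficient condition $\delta_k<\vartheta_k(\sqrt s)$ and, for $k\ge2s$, the two-sided bound of Theorem~\ref{thm:sharp}(b).

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
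\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ZL} R. Zhang and S. Li, ``A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{DG} M. E. Davies and R. Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{RZ} R. Y. Zhang, ``Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,'' arXiv:2608.29018, 2026.
\bibitem{YLHX} P. Yin, Y. Lou, Q. He, and J. Xin, ``Minimization of $\ell_{1-2}$ for compressed sensing,'' \emph{SIAM J. Sci. Comput.}, vol. 37, 2015.
\bibitem{GCN} H. Ge, W. Chen, and M. K. Ng, ``New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods,'' \emph{SIAM J. Imaging Sci.}, vol. 14, 2021.
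\bibitem{GL} H. Ge and P. Li, ``The Dantzig selector: Recovery of signal via $\ell_1-\alpha\ell_2$ minimization,'' arXiv:2105.14229, 2021.
\bibitem{TW} H. Tran and C. Webster, ``A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations,'' arXiv:1710.07348, 2017.
\bibitem{ZH} H. Zou and T. Hastie, ``Regularization and variable selection via the elastic net,'' \emph{J. R. Stat. Soc. Ser. B}, vol. 67, 2005.
\bibitem{LY} M.-J. Lai and W. Yin, ``Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013. Numbering as in arXiv:1201.4615.
\bibitem{YH} L. Yu and N. Huang, ``Difference-of-convex Elastic Net for compressed sensing,'' arXiv:2512.23134, 2025.
\bibitem{XX} G. Xu and Z. Xu, ``On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals,'' \emph{J. Oper. Res. Soc. China}, vol. 1, 2013.
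\bibitem{LW} P.-L. Loh and M. J. Wainwright, ``Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\end{thebibliography}

\end{document}
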